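\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}

\begin{document}
\title{The efficiency of peer-to-peer negotiation with private supply and demand curves in lossless radial and meshed electric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The supply and demand curves of a prosumer depend on forecasts and battery states that its peers cannot observe. We ask what fraction of the full-information gains from trade a negotiation can retain if it is Bayesian incentive compatible, voluntary for every type, and free of deficit in expectation. Types are independent, finitely many and of arbitrary dimension. Valuations are concave and additive over delivery intervals. The network is lossless, and any storage that links the negotiated intervals is publicly known. On every radial network, one fifth of the gains is attainable when each participant only buys or only sells, and $1/21$ in general. In the AC model with fixed voltage magnitudes, radial networks are the only ones with a positive guarantee over all populations, baseline dispatches and flow limits. In the linearised model with private prices and known curvature, the worst-case fraction on any given network lies between $\sqrt{\kappa}\,e^{-\kappa}/7$ and $\kappa e^{1-\kappa}$, where $\kappa$ is the largest number of parties in an elementary trade. With $c$ independent loops and horizon $N$ we have $\kappa\le 2cN+2$, and equality is attained with two batteries.
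\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eer-to-peer} (P2P) trading hands dispatch decisions to the owners of renewable sources and batteries. These owners hold the relevant information, namely their forecasts, their state of charge and the value of their consumption, and they may profit from misrepresenting it. A trading platform must therefore meet physical constraints and incentive constraints together.

Baldivieso-Monasterios \emph{et al.}~\cite{source} combine forecasting, a negotiation over nonlinear pricing policies, and distributed predictive control on a meshed network. They study existence of equilibria and recursive feasibility, and they close by asking how loop flows affect such a scheme. Existence of an equilibrium leaves open how much of the available benefit is realised. We address this question for all negotiation protocols at once. By loop flows we mean the flows that Kirchhoff's voltage law forces around the cycles of the network.

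Some loss is unavoidable even with one buyer and one seller~\cite{MS}. Deng \emph{et al.}~\cite{DMSW} showed that a constant fraction of the gains survives in that case. Babaioff \emph{et al.}~\cite{BRTW} extended this to matching markets, using mechanisms from~\cite{BCWZ} in which one side makes the offers. The sharp fraction is $1/2$ for bilateral trade~\cite{LQRW}, for matching markets~\cite{BLWZ,LQW}, and for multidimensional markets in which the gains of the individual trades add up~\cite{BCWWX}. The last result is the closest to ours. The proofs in~\cite{BLWZ,BCWWX} delete trades at random and use the fact that the remaining trades keep their value. This fails for a private demand curve, since deleting one trade changes the worth of the others and hence the incentives of their owner. Guarantees for such curves are known for large markets without a network~\cite{MUDA}.

On the physical side, loop flows make trades interdependent~\cite{Hogan}, and congestion may call for trades among more than two parties~\cite{WV}. Bargaining among many indispensable parties is also known to break down~\cite{MP}. These facts suggest that topology limits what a negotiation can achieve, but they do not determine the limit.

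Throughout, the network is lossless, types are independent and finitely many, and valuations are concave and additive over delivery intervals. Incentives and participation are evaluated in expectation over the other agents, and the budget is balanced in expectation. The contributions are the following:
\begin{itemize}
\item On radial networks, one fifth of the gains from trade is attainable between buyers and sellers with arbitrary private curves (Theorem~\ref{thm:radial}). The fraction is $1/21$ if agents may both buy and sell (Corollary~\ref{cor:prosumer}). The constants do not depend on the size of the network, the population, the horizon or the priors. To our knowledge, such a guarantee is new even for a double auction at one bus.
\item For linearised power flow, when the curves are known up to private linear terms, we determine the worst-case fraction on every network to within a factor $O(\sqrt\kappa)$ (Theorems~\ref{thm:lower} and~\ref{thm:linear}). It is exponentially small in a network index $\kappa$. On the worst networks with storage, each loop costs asymptotically a factor $e^2$ per interval of the horizon.
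\item For AC power flow with fixed voltage magnitudes, a positive guarantee over all populations, baseline dispatches and flow limits exists if and only if the network is radial (Theorem~\ref{thm:ac}).
\end{itemize}

\textbf{\emph{Notation}}: We write $x_+=\max\{x,0\}$, and $\varphi'$ for the right derivative of a concave function. Probability vectors are rows. A sum $z=\sum_h z^h$ is \emph{conformal} if every nonzero entry $z^h_a$ has the sign of $z_a$. A nonzero vector of a subspace is \emph{elementary} if its support is minimal under inclusion. Any vector of the subspace supported inside that support is then a multiple of it. Every vector of a subspace of $\mathbb{R}^n$ is a conformal sum of elementary vectors~\cite{Rock}. The elementary circulations of a directed graph are the flows around simple cycles, with arcs traversed in either direction.

\section{Physical layer}

In this section we describe the feasible trades and the benchmark against which a negotiation is measured. A \emph{network} consists of a connected simple graph $\mc G=(\mc V,\mc E)$ with at least two buses, line susceptances $b_{uw}>0$, a set of buses with storage, and a horizon of $N\ge1$ intervals. It has $c=|\mc E|-|\mc V|+1$ independent loops. It is \emph{radial} if $c=0$ and \emph{meshed} otherwise.

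\subsection{System model}

Form a directed graph with one copy of $\mc G$ for each interval. A bus with storage has a battery node in each interval, joined by an arc to the bus and, except in the last interval, to the next battery node. There is also a ground node. A \emph{port} is an arc from a copy of a bus to ground, so a positive flow on a port is consumption and a negative flow is supply. A bus may have any number of ports.

All flows are deviations from a feasible baseline dispatch, for example the one obtained under the utility tariff. A vector $z$ of deviations must be a circulation, which expresses energy balance, and must satisfy
\begin{equation}\label{eq:box}
z_a\in I_a\quad\text{for every arc }a,
\end{equation}
where $I_a$ is a compact interval containing $0$. These intervals describe the headroom of lines, converters, batteries and ports.

\subsection{Network model}

In each interval, the flow on a line $a=(u,w)$ obeys one of
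\begin{align}
z_a&=b_{uw}(\theta_u-\theta_w) &&\text{(linearised model)},\label{eq:dc}\\
z_a&=b_{uw}\bigl[\sin(\theta_u-\theta_w)-\sin(\theta^0_u-\theta^0_w)\bigr] &&\text{(AC model)},\label{eq:ac}
\end{align}
for some bus angles $\theta$. In~\eqref{eq:ac}, $\theta^0$ denotes the baseline angles, and all angle differences across lines lie in $[-\pi/2,\pi/2]$. A \emph{plan} is a circulation that satisfies~\eqref{eq:box} and the chosen law. The set $\mc Z$ of plans is compact and contains $0$.

In the \emph{transport model} neither law is imposed. On a tree the angle differences can be chosen independently. Both models of a radial network are therefore transport models, after intersecting each $I_a$ with the range of~\eqref{eq:ac} in the AC case.

\subsection{Objective}

There are finitely many agents, and agent $i$ owns a set $A_i$ of ports. These sets are disjoint. All other arcs, including any ports of the utility grid, are \emph{public}.

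\begin{assumption}[Valuations]\label{as:val}
Agent $i$ has a type $t_i$ and values a plan at
\[
v_i(t_i)(z)=\sum_{a\in A_i}\varphi^{t_i}_a(z_a).
\]
The public arcs have cost $C(z)=-\sum_{a\text{ public}}\varphi_a(z_a)$. Every curve $\varphi^{t_i}_a$ and $\varphi_a$ is concave and Lipschitz on $I_a$ and vanishes at $0$.
\end{assumption}

\begin{assumption}[Information]\label{as:info}
The type $t_i$ is private and lies in a finite set $T_i$. Types are independent, with strictly positive probability vectors $f_i$. Everything except the realised types is common knowledge.
\end{assumption}

The curves of different types may cross, and the curves of one agent may be correlated across intervals in any way. For $N=1$, the curve can be the optimal benefit in a prosumer's own convex control problem with softened constraints, as a function of the energy exchanged in the current interval. Its forecasts, state of charge and battery parameters are then all private. For $N>1$, the storage that links the negotiated intervals is public. Section~\ref{sec:eval} shows that this restriction cannot be dropped.

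An agent is a \emph{buyer} if $I_a\subset[0,\infty)$ for all its ports, and a \emph{seller} if $I_a\subset(-\infty,0]$ for all of them. An \emph{instance} on a network is a choice of baseline, ports, limits, agents, curves and priors satisfying Assumptions~\ref{as:val} and~\ref{as:info}. Its \emph{first-best} gains from trade are
\[
\FB=\E\max_{z\in\mc Z}\Bigl[\sum_i v_i(t_i)(z)-C(z)\Bigr].
\]
We call the expression in brackets the welfare of $z$.

\section{Peer-to-peer framework}

We first state what is required of a negotiation, and then give a dual reformulation of the best attainable welfare.

\subsection{Market negotiation}

A \emph{mechanism} maps reported types to a random plan and to payments from the agents, which may have either sign. Suppose the other agents report truthfully. Let $U_i(s,t)$ be the expected valuation of agent $i$ when its type is $s$ and it reports $t$, and let $p_i(t)$ be its expected payment. We require
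\begin{subequations}\label{eq:mech}
\begin{align}
U_i(s,s)-p_i(s)&\ge U_i(s,t)-p_i(t) &&\text{for all }i,s,t,\label{eq:ic}\\
U_i(s,s)-p_i(s)&\ge0 &&\text{for all }i,s,\label{eq:ir}\\
\textstyle\sum_i\E\,p_i(t_i)&\ge\E\,C(z).\label{eq:bb}
\end{align}
\end{subequations}

\begin{definition}[Second best]
$\SB$ is the supremum of the expected welfare over mechanisms that satisfy~\eqref{eq:mech}.
\end{definition}

Consider any protocol, with any number of rounds and any class of pricing policies, in which an agent may keep its baseline and pay nothing. Every Bayes--Nash equilibrium without expected deficit induces a mechanism satisfying~\eqref{eq:mech}. Upper bounds on $\SB$ therefore apply to all such protocols. Lower bounds assert that a suitable mechanism exists, run by a coordinator who knows the priors.

\subsection{Tractable reformulation}

Call $(\beta,Q)$ \emph{admissible} if $\beta\in(0,1]$ and each $Q_i$ is a $T_i\times T_i$ matrix with nonnegative off-diagonal entries and zero row sums such that
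\[
f_iQ_i\le\alpha f_i,\qquad \alpha=1-\beta .
\]
Regard $v_i$ as a column of functions indexed by $T_i$. Define the \emph{virtual valuations} and the optimal virtual welfare by
\begin{equation}\label{eq:J}
\psi_i=(I-Q_i)v_i,\qquad J=\E\max_{z\in\mc Z}\Bigl[\sum_i\psi_i(t_i)(z)-C(z)\Bigr].
\end{equation}
The next lemma is a form of the duality of~\cite{CDW,BCWWX}. It uses only compactness of $\mc Z$ and continuity of the valuations and the cost.

\begin{lemma}[Duality]\label{lem:dual}
$\SB=\inf J/\beta$, where the infimum is over admissible pairs. Moreover, if a mechanism satisfies~\eqref{eq:ic} and~\eqref{eq:ir} for agent $i$, then $\E\,\psi_i(t_i)(z)\ge\E\,p_i(t_i)$ for every admissible pair.
\end{lemma}
\begin{proof}
Attach nonnegative multipliers $\lambda_i(s,t)$, $\mu_i(s)$ and $\nu$ to~\eqref{eq:mech}. The Lagrangian is $\sum_i\Lambda_i-(1+\nu)\E C$, where, omitting the index $i$,
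\[
\Lambda=\sum_t f(t)[U(t,t)+\nu p(t)]+\sum_{s\ne t}\lambda(s,t)[U(s,s)-p(s)-U(s,t)+p(t)]+\sum_s\mu(s)[U(s,s)-p(s)].
\]
The payments cancel exactly when
\begin{equation}\label{eq:flow}
\sum_{t\ne s}[\lambda(s,t)-\lambda(t,s)]=\nu f(s)-\mu(s)\quad\text{for all }s.
\end{equation}
By Farkas' lemma, payments satisfying~\eqref{eq:mech} exist if and only if every nonnegative combination of the constraints that obeys~\eqref{eq:flow} holds. The attainable vectors $((U_i)_i,\E C)$ form a compact convex set in finite dimension. By the minimax theorem, $\SB$ is therefore the infimum, over multipliers obeying~\eqref{eq:flow}, of the maximum of the Lagrangian.

Put $\beta=1/(1+\nu)$ and $Q(t,s)=\beta\lambda(s,t)/f(t)$ for $s\ne t$, with zero row sums. Then~\eqref{eq:flow} reads $fQ=\alpha f-\beta\mu$, so these multipliers correspond exactly to the admissible pairs. Substitution gives
\[
\Lambda=\sum_t\Bigl[(1+\nu)f(t)U(t,t)-\sum_{s\ne t}\lambda(s,t)\bigl(U(s,t)-U(t,t)\bigr)\Bigr]=\beta^{-1}\E\,\psi(t)(z).
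\]
The maximum of the Lagrangian is thus $J/\beta$. Finally, \eqref{eq:ic} and~\eqref{eq:ir} give $\Lambda\ge(1+\nu)\E p$, which is the second claim.
\end{proof}

As in~\cite{BCWWX}, we read the multipliers as a Markov chain on types. Omit the index $i$ and let $P_\sigma=e^{\sigma Q}$, which is a stochastic matrix. Since $\frac{d}{d\sigma}fP_\sigma=fQP_\sigma\le\alpha fP_\sigma$ and $\frac{d}{d\sigma}e^{-\sigma}P_\sigma v=-e^{-\sigma}P_\sigma\psi$, we have
\begin{equation}\label{eq:semi}
fP_\sigma\le e^{\alpha\sigma}f,\qquad
\int_0^\tau e^{-\sigma}P_\sigma\psi\,d\sigma=v-e^{-\tau}P_\tau v,\qquad
\int_0^\infty e^{-\sigma}P_\sigma\psi\,d\sigma=v.
\end{equation}

\begin{lemma}[Surrogate types]\label{lem:sur}
Let $K_\ell$ be finitely many stochastic matrices, and let the rates $r_\ell\ge0$ satisfy $\sum_\ell r_\ell fK_\ell\le f$. From a type $s\sim f$ one can draw a surrogate type $t$ together with either a label $\ell$ or the mark ``absent'', so that:
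(i) label $\ell$ has probability $r_\ell$;
(ii) $t\sim f$, independently of the label or mark;
(iii) given $\ell$ and $t$, the law of $s$ is $K_\ell(t,\cdot)$.
\end{lemma}
\begin{proof}
Given $s$, choose $(\ell,t)$ with probability $r_\ell f(t)K_\ell(t,s)/f(s)$. These probabilities sum to at most one. With the remaining probability, mark the agent absent and draw a fresh $t\sim f$.
\end{proof}

We apply Lemma~\ref{lem:sur} independently across agents and set the ports of absent agents to zero. Any randomised choice of a plan gives a lower bound on $J$. If the choice depends on agent $i$ only through its label and surrogate, then by (iii) its virtual valuation may be replaced, inside the expectation, by $(K_\ell\psi_i)(t_i)$.

\section{Efficiency analysis}

We treat radial networks first and meshed networks second. Both arguments split a plan into trades.

\begin{lemma}[Shares]\label{lem:share}
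In the transport or linearised model, let a plan $z=\sum_hz^h$ be a conformal sum of solutions of the linear equations of the model. For concave curves $\varphi_a$ with $\varphi_a(0)=0$, define the shares
\[
\omega_h=\sum_{a:\,z_a\ne0}\frac{z^h_a}{z_a}\,\varphi_a(z_a).
\]
(i) The shares add up to the welfare of $z$. Every partial sum $\sum_{h\in H}z^h$ is a plan with welfare at least $\sum_{h\in H}\omega_h$.

(ii) Suppose $z$ maximises welfare, with value $W$, over a compact set of plans that contains these partial sums. Then all $\omega_h\ge0$. Let $W_{-i}$ be the maximum over this set with the ports of agent $i$ at zero. If each $z^h$ involves at most one agent of a set $\mc F$, then $\sum_{i\in\mc F}(W-W_{-i})\le W$.
\end{lemma}
\begin{proof}
Each entry of a partial sum is $\eta z_a$ for some $\eta\in[0,1]$, and $\varphi_a(\eta z_a)\ge\eta\varphi_a(z_a)$. This gives (i). In (ii), deleting a term with negative share would increase welfare. Deleting the terms that involve $i$ shows that $W-W_{-i}$ is at most the sum of their shares.
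\end{proof}

Recall the Clarke payments $p_i=v_i(t_i)(z)-(W-W_{-i})$~\cite{Clarke}. However ties between maximisers are broken, they make truthful reporting optimal and leave the agent the utility $W-W_{-i}\ge0$.

\subsection{Radial networks}

Virtual valuations need not be concave, so Lemma~\ref{lem:share} cannot be applied to them. We will instead dispatch a random sample of the agents optimally and compute the resulting shortfall in virtual welfare. We then bound the shortfall by the profit in a leader--follower scheme, in which one side of the market posts pricing policies. The next lemma shows that a leader keeps its margin when its rivals withdraw or lower their bids. It rests on the exchange argument for substitutes in network flows~\cite{GV}.

\begin{lemma}[Margins are preserved]\label{lem:margin}
Consider a transport model in which every agent is a buyer or a seller, and let $z$ maximise welfare for curves $\varphi_a$. Choose some buyers as leaders. For each of their ports take another curve $\hat\varphi_a$ as in Assumption~\ref{as:val}, and define the bid and the margin by
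\[
\chi_a(x)=\int_0^x\min\{\varphi_a',\hat\varphi_a'\},\qquad
m_a(x)=\hat\varphi_a(x)-\chi_a(x)=\int_0^x(\hat\varphi_a'-\varphi_a')_+ .
\]
Form a second problem by replacing $\varphi_a$ with $\chi_a$ on these ports and fixing the ports of all other buyers at zero. This problem has a maximiser $\tilde z$ with $m_a(\tilde z_a)\ge m_a(z_a)$ on every port of every leader.
\end{lemma}
\begin{proof}
Among the maximisers of the second problem, let $\tilde z$ be closest to $z$ in the $1$-norm. Suppose $m_a(\tilde z_a)<m_a(z_a)$ on a port $a$ of a leader. Then $\tilde z_a<z_a$, and $\chi_a'(y)=\varphi_a'(y)$ at some $y\in(\tilde z_a,z_a)$. By concavity, for small $\varepsilon>0$,
\begin{equation}\label{eq:ex1}
\chi_a(\tilde z_a+\varepsilon)-\chi_a(\tilde z_a)\ge\varepsilon\varphi_a'(y)\ge\varphi_a(z_a)-\varphi_a(z_a-\varepsilon).
\end{equation}
A conformal decomposition of $z-\tilde z$ contains a simple cycle through $a$. Let $\gamma$ be the unit flow on it, with $\gamma_a=1$. The cycle contains exactly one other port $e$, and $\gamma_e=-1$. If $e$ belongs to a buyer, then $\tilde z_e>z_e\ge0$, so that buyer is a leader. In that case $\chi_e'\le\varphi_e'$ and concavity give
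\begin{equation}\label{eq:ex2}
\chi_e(\tilde z_e)-\chi_e(\tilde z_e-\varepsilon)\le\varphi_e(z_e+\varepsilon)-\varphi_e(z_e).
\end{equation}

For small $\varepsilon$, the plan $\tilde z+\varepsilon\gamma$ is feasible in the second problem and $z-\varepsilon\gamma$ is feasible in the first. These two changes do not decrease the sum of the two objectives. On buyers' ports this follows from~\eqref{eq:ex1} and~\eqref{eq:ex2}. Every other arc has the same concave curve in both problems, and its two arguments move towards each other by equal amounts. Since $z$ is optimal in the first problem, $\tilde z+\varepsilon\gamma$ is optimal in the second. It is closer to $z$ than $\tilde z$ is, a contradiction.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}[Radial networks]\label{thm:radial}
Suppose Assumptions~\ref{as:val} and~\ref{as:info} hold and every agent is a buyer or a seller. In the transport model, and hence on every radial network under~\eqref{eq:dc} or~\eqref{eq:ac},
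\[
\SB\ge\tfrac15\,\FB .
\]
\end{theorem}
\begin{proof}
Fix an admissible pair and $\tau>0$, and set
\[
r=\frac{\beta(1-e^{-\tau})}{1-e^{-\beta\tau}},\qquad r_0=\beta e^{-\alpha\tau}.
\]
Then $0<r_0\le\beta\le r\le1$. Let $R$ contain each agent independently with probability $r$, and let $t$ be an independent profile drawn from the priors. For each $(R,t)$, fix a welfare maximiser $z(R,t)$ among the plans that do not involve agents outside $R$. Let $F$ be its expected welfare. Define
\[
\Gamma_B=\E\sum_{i\in R,\ i\text{ buyer}}(P_\tau v_i-v_i)(t_i)\bigl(z(R,t)\bigr),
\]
where $P_\tau$ is the matrix of agent $i$. Define $\Gamma_S$ in the same way for sellers.

\emph{Step 1: sampling.} Decompose a first-best plan conformally into simple cycles. A cycle visits ground at most once, so it involves at most two agents. These lie in $R$ with probability at least $r^2$. The shares are nonnegative, so Lemma~\ref{lem:share} gives
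\begin{equation}\label{eq:s1}
F\ge r^2\,\FB .
\end{equation}

\emph{Step 2: dispatching the sample.} Let $K=(1-e^{-\tau})^{-1}\int_0^\tau e^{-\sigma}P_\sigma\,d\sigma$. By~\eqref{eq:semi},
\[
rfK\le f,\qquad K\psi=v-\frac{P_\tau v-v}{e^\tau-1}.
\]
Apply Lemma~\ref{lem:sur} to every agent with kernel $K$ and rate $r$. The agents that are present and the surrogates have the law of $(R,t)$. Choosing the plan $z(R,t)$ gives
\begin{equation}\label{eq:s2}
J\ge F-\frac{\Gamma_B+\Gamma_S}{e^\tau-1}.
\end{equation}

\emph{Step 3: buyers lead.} We claim that
\begin{equation}\label{eq:s3}
J\ge\frac{r_0}{r}\,\Gamma_B .
\end{equation}
Let $G=\int_0^\infty e^{-\sigma}P_\sigma\,d\sigma$, so that $\beta fG\le f$ and $G\psi=v$. Apply Lemma~\ref{lem:sur} twice to each buyer. The first application uses kernel $G$ and rate $\beta$, and produces a surrogate $\hat t_i$. The second is applied to $\hat t_i$, uses kernel $P_\tau$ and rate $e^{-\alpha\tau}$, and produces $t_i$. Call the buyer a leader if it is present both times, which has probability $r_0$. For a leader, $t_i\sim f_i$ and $\hat t_i\sim P_\tau(t_i,\cdot)$. Given both surrogates, its expected virtual valuation is the concave function $v_i(\hat t_i)$.

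Put all leaders in $R$. Add each other buyer independently, with the probability that makes its total probability of membership equal to $r$. Put each seller in $R$ independently with probability $r$, and let $t_i$ be its true type. Then $(R,t)$ has the law fixed above. Given $(R,t)$, each buyer in $R$ is a leader with probability $r_0/r$, and in that event $\hat t_i\sim P_\tau(t_i,\cdot)$.

Consider the second problem of Lemma~\ref{lem:margin} for the agents in $R$, with $\varphi_a=\varphi_a^{t_i}$ and $\hat\varphi_a=\varphi_a^{\hat t_i}$. Let $W$ be its value. Choose a maximiser $\tilde z$ with the largest total margin, and assign to the sellers in $R$ their Clarke payments for this problem. Other sellers pay nothing. Constraints~\eqref{eq:ic} and~\eqref{eq:ir} hold for every seller. By the second part of Lemma~\ref{lem:dual},
\begin{align*}
J&\ge\E\Bigl[\sum_{i\in R\text{ seller}}p_i+\sum_{i\text{ leader}}v_i(\hat t_i)(\tilde z)-C(\tilde z)\Bigr]\\
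&=\E\Bigl[W-\sum_{i\in R\text{ seller}}(W-W_{-i})\Bigr]+\E\sum_{i\text{ leader}}\sum_{a\in A_i}m_a(\tilde z_a).
\end{align*}
A simple cycle in a conformal decomposition of $\tilde z$ contains at most one port with negative flow, and so involves at most one seller. The first expectation is therefore nonnegative by Lemma~\ref{lem:share}(ii). By Lemma~\ref{lem:margin}, the total margin at $\tilde z$ is at least the total margin at $z(R,t)$. Since $m_a\ge\hat\varphi_a-\varphi_a$, the second expectation is at least $(r_0/r)\Gamma_B$. This proves~\eqref{eq:s3}. Replacing $z$ by $-z$ exchanges buyers and sellers, so~\eqref{eq:s3} also holds for $\Gamma_S$.

\emph{Step 4: conclusion.} From~\eqref{eq:s1}--\eqref{eq:s3},
\[
r^2\,\FB\le\Bigl(1+\frac{2r}{r_0(e^\tau-1)}\Bigr)J=\frac{1+e^{-\beta\tau}}{1-e^{-\beta\tau}}\,J.
\]
Consequently
\[
\frac J\beta\ge\frac{\beta(1-e^{-\tau})^2}{1-e^{-2\beta\tau}}\,\FB\ge\frac{(1-e^{-\tau})^2}{2\tau}\,\FB .
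\]
For $\tau=5/4$ the last coefficient exceeds $0.203$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

The constant cannot exceed $1/2$, because bilateral trade is a special case~\cite{LQRW}. We now let the role of an agent depend on its type and on the interval.

\begin{corollary}[Prosumers]\label{cor:prosumer}
Under Assumptions~\ref{as:val} and~\ref{as:info}, every instance of the transport model, and hence every instance on a radial network, satisfies $\SB\ge\FB/21$.
\end{corollary}
\begin{proof}
Decompose each first-best plan conformally into simple cycles. Write $\FB=\FB_1+\FB_2$, where $\FB_2$ is the expected total share of the cycles that involve two different agents.

Declare each agent a buyer or a seller by a public fair coin, and restrict its intervals accordingly. A cycle with two agents remains feasible with probability $1/4$. Lemma~\ref{lem:share}(i) and Theorem~\ref{thm:radial} give $\SB\ge\FB_2/20$.

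Alternatively, maximise welfare over the plans that are conformal sums of cycles with at most one agent each. This set is a finite union of polytopes. Clarke payments satisfy~\eqref{eq:bb} by Lemma~\ref{lem:share}(ii), so $\SB\ge\FB_1$. The two bounds give $\FB\le21\,\SB$.
\end{proof}

\subsection{Meshed networks}

Under~\eqref{eq:dc}, a flow along a single path of a meshed network may violate the voltage law. The smallest trades can then involve more than two parties.

\begin{definition}[Trade index]
Attach one port to each bus in each interval, and let $\mc L$ be the space of circulations that satisfy~\eqref{eq:dc}. The trade index $\kappa$ of the network is the largest number of ports in the support of an elementary vector of $\mc L$.
\end{definition}

\begin{proposition}\label{prop:kappa}
(i) Radial networks have $\kappa=2$, and meshed networks have $\kappa\ge3$.

(ii) We have $\kappa\le2cN+2$, and $\kappa\le2c+2$ if there is no storage. Both bounds are attained for all $c$ and $N$, the first with two batteries.

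(iii) In the linearised model, every plan of every instance is a conformal sum of plans with at most $\kappa$ nonzero ports each.
\end{proposition}
\begin{proof}
(i) On a radial network the elementary vectors are simple cycles. On a meshed network, take a bus $o$ on a cycle of $\mc G$, and let $\mc U$ be the component of $\mc G-o$ that contains the rest of this cycle. Both $\mc U$ and its complement are connected. Hence, in one interval, the flows satisfying~\eqref{eq:dc} that vanish off the lines between $o$ and $\mc U$ form a one-dimensional space. They give an elementary vector whose ports are at $o$ and at its two or more neighbours in $\mc U$.

(ii) The voltage law is a system $Mz=0$ of $cN$ equations. Write an elementary $z\in\mc L$ as a conformal sum of simple cycles $z^h$. Since $\sum_hMz^h=0$, Carath\'eodory's theorem gives a convex combination of at most $cN+1$ of these cycles that lies in $\mc L$. It is nonzero by conformality, so it has the same support as $z$. Each cycle has at most two ports, which gives the first bound. Without storage, an elementary vector lives in one interval, which gives the second.

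For sharpness, take a ladder with $c+1$ rungs and a battery at each end of the first rung. In interval $k$, give the upper buses the angle $(-1)^k$ and the lower buses the angle $0$, so that the rails carry no flow. Store the energy delivered by the first rung and send it back along that rung in the next interval. This rung then needs one port in the first interval and one in the last. Every other rung needs two ports per interval. A vector of $\mc L$ supported on these arcs has one angle difference per interval, and the balance along the first rung fixes their ratios. The vector is therefore elementary, with $2cN+2$ ports. Using one interval and no batteries gives $2c+2$.

(iii) Decompose the plan into elementary vectors of the equations of the instance. If such a vector uses two ports at the same node, then by minimality it uses no other arc. Otherwise it can be identified with an elementary vector of $\mc L$.
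\end{proof}

The guarantee for meshed networks needs a restriction on the private information.

\begin{assumption}[Private prices]\label{as:price}
On each owned port, $\varphi_a^{t_i}(x)=\bar\varphi_a(x)+g_a(t_i)x$, where $\bar\varphi_a$ does not depend on the type.
\end{assumption}

This allows a private price for every interval. It also covers a known quadratic cost centred at a private forecast.

We will shift the types of the parties to a trade by amounts that are individually exponential but have a nearly constant sum. Opposite shifts for the two sides of a market appear in~\cite{BLWZ}, and constant-sum couplings are studied in~\cite{WW}. Our trades have no fixed sides, so the shifts must be assigned to agents independently. A coupling that takes only two values at a time keeps the cost of doing so small. Put
\[
\pi_j=\binom\kappa j\Bigl(\frac j\kappa\Bigr)^j\Bigl(1-\frac j\kappa\Bigr)^{\kappa-j},\qquad 0\le j\le\kappa,
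\]
with $\pi_0=\pi_\kappa=1$.

\begin{lemma}[Two-valued coupling]\label{lem:coupling}
For $\kappa\ge2$ there are random variables $x,y\ge0$ and $j\in\{0,\dots,\kappa\}$ such that, for every bounded measurable $\Phi$ and every $\beta=1-\alpha\in(0,1]$,
\begin{align}
\E\Bigl[\frac j\kappa\Phi(y)+\Bigl(1-\frac j\kappa\Bigr)\Phi(x)\Bigr]&=\int_0^\infty e^{-\sigma}\Phi(\sigma)\,d\sigma,\label{eq:c1}\\
\beta\,\E\bigl[\pi_j^{-1}e^{\alpha(jy+(\kappa-j)x)}\bigr]&\le\frac{7e^\kappa}{\sqrt\kappa}.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
Give $(x,y)$ the density $(y-x)e^{1-x-y}$ on $0<x<1<y$. Put $\zeta=1-x$ and $D=y-x$. The pair $(\zeta,D)$ has density $De^{2\zeta-1-D}$ on $0<\zeta<1$, $D>\zeta$. Obtain $j$ by rounding $\kappa\zeta/D$ at random to an adjacent integer, preserving its mean. The conditional weights of $\Phi(y)$ and $\Phi(x)$ are then $(1-x)/D$ and $(y-1)/D$. The identities
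\[
\int_0^1(1-x)e^{1-x}\,dx=\int_1^\infty(y-1)e^{1-y}\,dy=1
\]
give~\eqref{eq:c1}. Taking $\Phi=1$ confirms that the density is normalised.

For~\eqref{eq:c2}, the sequence $q_m=m^me^{-m}/m!$ is decreasing and $\pi_m=q_mq_{\kappa-m}/q_\kappa$. Hence $\pi_m^{-1}\le q_m^{-1}\le e\sqrt m$ for $m\ge1$. Write $jy+(\kappa-j)x=\kappa+X$, where $X=jD-\kappa\zeta$. For $m\ge1$ put $w_m=\kappa\zeta-(m-1)D$. The conditional probability of $j=m$ is at most $(w_m)_+/D$, and $X=D-w_m$ on that event.

If $j=0$ then $X\le0$. For $m\ge2$, changing variable from $D$ to $w_m$ gives
\[
\E[e^X;\,j=m]\le\frac1{m-1}\int_0^1e^{2\zeta-1}d\zeta\int_0^\infty we^{-w}dw=\frac{\sinh1}{m-1}.
\]
We have $e^{\alpha X}\le\beta+\alpha e^X$ and $\sum_{m=2}^\kappa\sqrt m/(m-1)\le2\sqrt{2\kappa}$. Therefore
\[
\E[\pi_j^{-1}e^{\alpha X};\,j\ne1]\le1+3.4\,e\sqrt\kappa .
\]
Since $\beta e^{\alpha\kappa}\le e^{\kappa-1}/\kappa$, the event $j\ne1$ contributes at most $3.7e^\kappa/\sqrt\kappa$ to~\eqref{eq:c2}. The event $j=1$ contributes at most
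\[
e\beta\int_0^1\!\!\int_0^\infty\kappa\zeta\,e^{2\zeta-1+\alpha\kappa(1-\zeta)-\beta D}\,dD\,d\zeta
\le\kappa e^\kappa\int_0^1\zeta e^{-(\kappa-2)\zeta}d\zeta\le\frac{2.6\,e^\kappa}{\sqrt\kappa}.
\]
In the last step, the integral is at most $1/2$ for $\kappa\le3$ and at most $(\kappa-2)^{-2}$ for $\kappa\ge4$.
\end{proof}

\begin{theorem}[Guarantee with loop flows]\label{thm:lower}
Suppose Assumptions~\ref{as:val}--\ref{as:price} hold. In the linearised model of a network with trade index $\kappa$,
\[
\SB\ge\tfrac17\sqrt\kappa\,e^{-\kappa}\,\FB .
\]
Agents may both buy and sell.
\end{theorem}
\begin{proof}
Fix an admissible pair. For each profile $t$, fix a first-best plan $z(t)$ and a decomposition into trades as in Proposition~\ref{prop:kappa}(iii). Let
\[
\Phi(\sigma)=\E\Bigl[\sum_i(P_\sigma\psi_i)(t_i)(z(t))-C(z(t))\Bigr].
\]
This function is bounded, and $\int_0^\infty e^{-\sigma}\Phi(\sigma)\,d\sigma=\FB$ by~\eqref{eq:semi}.

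Fix $(x,y,j)$ and apply Lemma~\ref{lem:sur} with two labels. The label ``high'' has kernel $P_y$ and rate $(j/\kappa)e^{-\alpha y}$. The label ``low'' has kernel $P_x$ and rate $(1-j/\kappa)e^{-\alpha x}$. Let $t$ be the surrogate profile. Pad each trade of $z(t)$ to exactly $\kappa$ parties with dummies, labelled independently at the same rates. Execute a trade if exactly $j$ of its parties are high and the others are low. This has probability $\pi_je^{-\alpha(jy+(\kappa-j)x)}$. Given execution, each party is high with probability $j/\kappa$.

The matrix $P_\sigma(I-Q_i)$ has unit row sums. By Assumption~\ref{as:price}, $(P_\sigma\psi_i)(t_i)$ therefore consists of the curves $\bar\varphi_a$ plus linear terms, and Lemma~\ref{lem:share}(i) applies to it. Summing the expected shares of the executed trades gives
\[
J\ge\pi_je^{-\alpha(jy+(\kappa-j)x)}\Bigl[\frac j\kappa\Phi(y)+\Bigl(1-\frac j\kappa\Bigr)\Phi(x)\Bigr].
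\]
Divide by the execution probability and average over the coupling of Lemma~\ref{lem:coupling}. This yields $\FB\le(7e^\kappa/\sqrt\kappa)\,J/\beta$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\section{Worst-case scenarios}

In this section we construct instances on which every mechanism loses most of the gains. We first describe the priors and then place them on a network.

\subsection{Scenario generation}

We use an $n$-party version of the exponential example of Blumrosen and Mizrahi~\cite{BM}.

\begin{lemma}\label{lem:exp}
For $n\ge2$ and $\varepsilon>0$ there are independent, finitely supported real types $\xi_1,\dots,\xi_n$ and an admissible pair such that the virtual types $\tilde\xi_i=\xi_i-\sum_{s\in T_i}Q_i(\xi_i,s)s$ satisfy
\[
\beta^{-1}\E\Bigl(\sum_i\tilde\xi_i\Bigr)_+<\bigl(ne^{1-n}+\varepsilon\bigr)\,\E\Bigl(\sum_i\xi_i\Bigr)_+ .
\]
\end{lemma}
\begin{proof}
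Take $\beta=1/n$. Let $\xi_i=hY_i-L/n$, where $Y_i\in\{0,\dots,H\}$ and $\Pr(Y_i\ge m)=(1+h)^{-m}$ for $m\le H$. Let $Q_i$ increase $Y_i$ by one at rate $\alpha/h$ while $Y_i<H$. Then $f_iQ_i=\alpha f_i$ at every type except the lowest, where $f_iQ_i\le0$. The pair is thus admissible, and $\tilde\xi_i=\xi_i-\alpha$ except at the highest type, where $\tilde\xi_i=\xi_i$.

Let $H\to\infty$ and then $h\to0$. The variables $hY_i$ converge in law to unit exponentials, with bounded second moments. The left side divided by $\E(\sum_i\xi_i)_+$ therefore tends to
\[
\frac{n\,\E(S-L-(n-1))_+}{\E(S-L)_+},
\]
where $S$ has the Gamma law with shape $n$. As $L\to\infty$ we have $\E(S-L)_+\sim L^{n-1}e^{-L}/(n-1)!$, so the ratio tends to $ne^{1-n}$.
\end{proof}

\subsection{Scenario evaluation and results}\label{sec:eval}

\begin{theorem}[Linearised model]\label{thm:linear}
Fix a network with trade index $\kappa$. Let $\rho$ be the infimum of $\SB/\FB$ over its instances under~\eqref{eq:dc} that satisfy Assumptions~\ref{as:val}--\ref{as:price} and have $\FB>0$. Then
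\[
\tfrac17\sqrt\kappa\,e^{-\kappa}\le\rho\le\kappa e^{1-\kappa}.
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take an elementary $z^\circ\in\mc L$ with $\kappa$ ports, and let $I_a$ be the segment between $0$ and $z^\circ_a$. The plans are then the vectors $\eta z^\circ$ with $0\le\eta\le1$. Give each of these ports to a different agent, with valuation $\xi_iz_a/z^\circ_a$, and set $C=0$. Then $\FB=\E(\sum_i\xi_i)_+$ and $J=\E(\sum_i\tilde\xi_i)_+$. Apply Lemmas~\ref{lem:dual} and~\ref{lem:exp} with $n=\kappa$.
\end{proof}

By Proposition~\ref{prop:kappa}, the smallest $\rho$ among networks with $c\ge1$ loops and horizon $N$ is $\exp(-2cN+O(\log(2cN)))$. Without storage it is $\exp(-2c+O(\log(2c)))$. For ladders with one, two and four loops, $\rho$ is below $0.2$, $0.041$ and $0.0013$ respectively, already for $N=1$.

Under the AC equations, a single loop rules out any guarantee that is uniform in the population.

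\begin{theorem}[AC model]\label{thm:ac}
Fix a network. Consider its instances under~\eqref{eq:ac} with $\FB>0$, allowing any baseline angles and any limits~\eqref{eq:box}. If the network is radial, the infimum of $\SB/\FB$ is at least $1/21$. If it is meshed, the infimum over instances with $n\ge2$ agents is at most $ne^{1-n}$, even with linear valuations, and so the infimum over all instances is zero.
\end{theorem}
\begin{proof}
The radial case is Corollary~\ref{cor:prosumer}. In the meshed case, take $o$ and $\mc U$ as in the proof of Proposition~\ref{prop:kappa}(i), and let $u,w\in\mc U$ be distinct neighbours of $o$. Allow deviations in one interval only. Let $\theta^0_u=\pi/6$ and let all other baseline angles be zero. Give full range to the lines between $o$ and $\mc U$, and set $I_a=\{0\}$ on all other lines. Up to a common rotation, a plan then adds one angle $\delta$ to the buses of $\mc U$ and leaves the other angles unchanged.

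The additional injection at $w$ is $x=b_{ow}\sin\delta$. For $0\le x\le\bar x=b_{ow}/2$, the additional injection at $u$ is
\[
g(x)=\frac{b_{ou}}2\Bigl(\sqrt3\,\frac x{b_{ow}}+\sqrt{1-x^2/b_{ow}^2}-1\Bigr).
\]
This function is strictly concave and $g(0)=0$. At each bus other than $w$, place a public port with ample limits. Injection at $u$ has unit price, and all other public costs are zero. At $w$ place $n$ sellers, where seller $i$ supplies $x_i\in[0,\bar x/n]$ and has valuation $(g(\bar x)/\bar x+\eta\xi_i)x_i$. Here $\eta>0$ and the $\xi_i$ are those of Lemma~\ref{lem:exp}. With $x=\sum_ix_i$, the welfare is
\[
\eta\sum_i\xi_ix_i-\Bigl[g(x)-\frac x{\bar x}g(\bar x)\Bigr].
\]
It is convex in $(x_1,\dots,x_n)$, so it is maximised at a vertex of the box. The bracket vanishes when no seller supplies or all supply fully, and it is strictly positive at every other vertex. For small $\eta$, the maximum is therefore $\eta(\bar x/n)(\sum_i\xi_i)_+$ at each of the finitely many profiles. The same holds with $\tilde\xi$ in place of $\xi$. Lemmas~\ref{lem:dual} and~\ref{lem:exp} give the bound.
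\end{proof}

We close with three remarks on these scenarios.

First, they are extreme: beneficial trade is rare, and some lines have no headroom in either direction. The bounds persist in the limit of small positive headroom. Widening these line intervals to $[-\varepsilon,\varepsilon]$ cannot reduce $\FB$, and by compactness $J$ returns to its former value as $\varepsilon\to0$. All marginal values and costs can also be made positive. Adding the same multiple of $z_a$ to every port changes neither $\FB$ nor $J$, since the port flows sum to zero.

Second, Theorem~\ref{thm:ac} fixes some lines at nonzero baseline flows, but the same effect occurs with symmetric ratings and a zero baseline. Take the ring $1,2,3,4$ with unit susceptances, a zero rating on line $(4,1)$ and no port at bus $2$. If bus $1$ injects $x\in[0,1/2]$, then bus $4$ injects $2x\sqrt{1-x^2}$. This function is strictly concave, so the same proof applies.

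Third, private storage across the negotiated intervals has the same effect as a loop. At one bus, take a seller in the first interval and a buyer in the last. Add $N-1$ battery owners, each able to store for one different step at a private cost. Every trade then needs all $N+1$ parties. Lemmas~\ref{lem:dual} and~\ref{lem:exp} bound the worst-case fraction by $(N+1)e^{-N}$.

\section{Conclusions and future work}

We have bounded the efficiency of voluntary, unsubsidised negotiation on lossless networks with independent private information. Radial networks retain a constant fraction of the gains for arbitrary private concave curves that are additive over intervals. The proof uses only the transport model, so it also covers meshed networks whose line flows are fully controllable. The unbounded losses on meshed networks are thus due to the voltage law. In the linearised model with private prices, the worst-case fraction is $e^{-\kappa}$ up to polynomial factors. In the AC model it tends to zero with the population on every meshed network.

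Several questions remain open. The best constant in Theorem~\ref{thm:radial} lies between $1/5$ and $1/2$, and Theorem~\ref{thm:linear} leaves a gap of order $\sqrt\kappa$. We have not proved a guarantee depending only on $\kappa$ without Assumption~\ref{as:price}. Losses, voltage magnitude limits, incentives across successive negotiations, and distributed computation of the mechanisms also lie outside the present results.

\end{document}
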